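# The Optimal Almost Sure Rate for Estimating the Local Time of a Scalar Diffusion over a Fixed Span

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the best almost sure accuracy with which the local time of a scalar diffusion, at a fixed point and over a fixed span, can be estimated from $n$ equally spaced observations. The diffusion is nonexplosive, with a locally bounded drift and a positive, continuously differentiable diffusion coefficient. The sample size runs through all the integers along a single path.

The optimal rate is $n^{-1/4}(\log n)^{1/8}(\log\log n)^{3/8}$. The lower bound holds for every estimator, even if the coefficients are known. Its constant is exact, and is computed from the stochastic heat equation. Estimators that do not use the coefficients come arbitrarily close to it.

A kernel estimator with a smooth, compactly supported kernel attains the rate for a suitable bandwidth, but for no deterministic bandwidth admitted by Moloche's almost sure theory. For Brownian motion, the conditional expectation of local time, although optimal in mean square, has the slower almost sure rate $n^{-1/4}(\log n)^{1/2}$.

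## 1 Introduction.

This paper determines how accurately the local time of a scalar diffusion can be recovered from equally spaced observations when the error must be controlled with probability one. Local time measures the information that a path carries about the coefficients at a point. It therefore enters the standard errors of the functional estimators of Florens-Zmirou [7], Bandi and Phillips [2] and Moloche [15].

Theorem 3 of [15] gives almost sure convergence of the kernel estimator of local time over a fixed span. It requires the bandwidth $h$ and the sampling interval $\Delta$ to satisfy $(\Delta\log(1/\Delta))^{1/2}/h\to0$. The discretization bound in its proof, balanced against the smoothing error, yields the rate $n^{-1/6}$ up to logarithms. We ask how far this can be improved, by any estimator.

The answer is known in distribution and in mean square. Borodin [3] and Jacod [12] obtained the rate $n^{-1/4}$ with mixed normal limits. Ivanovs and Podolskij [11] and Altmeyer and Le Guével [1] analyzed the conditional expectation, which is the best estimator in mean square. Khoshnevisan [14] found exact almost sure rates for approximations that use the continuous path. I know of no earlier result that identifies the optimal almost sure rate for discrete data.

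We add three things to this literature. The first is an almost sure lower bound for all estimators. The second is a construction showing that both its rate and its constant are exact. The third is a comparison of the two standard estimators with this bound.

The rate comes from a balance between two errors. Smoothing in space creates an error with variance of order $h$. It is shared by all comparable sample sizes, and costs only an iterated logarithm. Discretizing time creates an error with variance of order $n^{-2}h^{-3}$. The grids are not nested, so this error is nearly independent for most pairs of sample sizes, and costs a full logarithm. The total is

$$(h\log\log n)^{1/2}+n^{-1}h^{-3/2}(\log n)^{1/2},$$

and its minimum over $h$ is our rate. That non-nested partitions can cost a logarithm goes back to Dudley's work on quadratic variation [6].

The main task is to show that no estimator escapes this balance. We perturb the law of the path in directions that vanish on one grid. The perturbation moves the local time without changing the law of the data, and it becomes undetectable when the grid is chosen at random. The last step uses the truncated second moment method of minimax testing, cf. Ingster and Suslina [10]. The optimal estimators smooth the data in time as well as in space, a device known as pre-averaging in the work of Jacod et al. [13] on noisy prices.

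Section 2 gives the assumptions and the estimators. Section 3 states the optimal rate and constant, and section 4 treats the standard estimators. All proofs are collected in section 5.

## 2 Preliminaries.

Let $I\subseteq\mathbb R$ be an open interval, and let $X$ solve

$$X_t=X_0+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s,\qquad 0\le t\le T,$$

where $B$ is a Brownian motion independent of $X_0$. The span $T<\infty$ and a point $x\in I$ are fixed throughout.

**Assumption 1.**

i. *$\sigma$ is positive and continuously differentiable on $I$.*

ii. *$\mu$ is measurable and locally bounded on $I$.*

iii. *$X$ stays in $I$ during $[0,T]$ almost surely.*

No recurrence is needed. The occupation measure of $X$ on $[0,T]$ has a continuous Lebesgue density. Its value at $x$ is the local time $\overline L=\overline L_X(T,x)$.

Put $\Delta=T/n$. An *estimator* is any sequence $\widehat L_n$ of Borel functions of $(X_0,X_\Delta,\dots,X_{n\Delta})$. All limits in $n$ are taken through the integers. Let

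$$r_n=\Delta^{1/4}(\log n)^{1/8}(\log\log n)^{3/8}.$$

With $Z$ standard normal, define

$$c_*=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(|t|^{-1/2}-\big(E|t+\sqrt2Z|\big)^{-1/2}\Big)dt,\qquad A=\Gamma(5/4)\,c_*,\qquad C_*=\Big(\frac{4\sqrt2}{3}A\Big)^{1/2}.$$

Numerical integration gives $C_*\approx1.26$.

The estimators that approach this constant are built as follows. Write $p_v$ for the centered normal density with variance $v$. A *smoothing scheme* consists of finitely many smooth, even, compactly supported probability densities $k_l$, and weights $w_l\ge0$ that sum to one. Choose an integer $D$ such that all the supports lie in $[1-D,D-1]$, and put

$$\nu(k)=\frac12\iint|t-t'|\,k(t)k(t')\,dt\,dt'.$$

Let $m=m(n)$ be the largest number of the form $\lceil e^{j/\log j}\rceil$, with $j\ge3$ an integer, that does not exceed $2n(\log\log n/\log n)^{1/2}$. Let $\widehat\sigma_n^2$ be the average of $(X_{(i+1)\Delta}-X_{i\Delta})^2/\Delta$ over the $i<n$ with $|X_{i\Delta}-x|\le n^{-1/3}$. Let $\widehat Y^n$ be the function on $[0,m]$ that interpolates linearly the values

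$$\widehat Y^n(im/n)=\frac{X_{i\Delta}-x}{\widehat\sigma_n\sqrt{T/m}}.$$

Finally, let $\nu_n(k,t)$ be the variance of $(k*b)(t)$, where $b$ consists of independent Brownian bridges on the intervals $[im/n,(i+1)m/n]$. This is a known number. For large $n$ the estimator is

$$\widetilde L_n=\frac{\sqrt{T/m}}{\widehat\sigma_n}\sum_lw_l\int_D^{m-D}p_{\nu(k_l)+\nu_n(k_l,t)}\big((k_l*\widehat Y^n)(t)\big)\,dt. \tag{1}$$

We set $\widetilde L_n=0$ if the average defining $\widehat\sigma_n^2$ is empty or zero.

## 3 Results: arbitrary estimators.

**Theorem 1.** *(Lower bound) Under Assumption 1, every estimator satisfies*

$$\limsup_{n\to\infty}\frac{|\widehat L_n-\overline L|}{r_n}\ \ge\ C_*\sqrt{\overline L/\sigma(x)}\qquad a.s.$$

The bound holds for each diffusion separately, and the estimator may depend on $\mu$ and $\sigma$. The next result shows that knowing them does not lower the best constant.

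**Theorem 2.** *(Upper bound) For every $\varepsilon>0$ there is a smoothing scheme such that, for every diffusion satisfying Assumption 1, the estimator (1) satisfies*

$$\limsup_{n\to\infty}\frac{|\widetilde L_n-\overline L|}{r_n}\ \le\ (C_*+\varepsilon)\sqrt{\overline L/\sigma(x)}\qquad a.s.$$

**Corollary 1.** *For each diffusion satisfying Assumption 1 there is an estimator, possibly depending on its law, for which equality holds almost surely in Theorem 1.*

These results concern a fixed span and the full sequence of sample sizes. No lower bound is claimed for growing spans, or along a subsequence such as $n=2^j$.

## 4 The kernel and conditional mean estimators.

The estimator in Theorem 3 of [15], with a deterministic bandwidth $h_n$, is

$$L_n^K=\frac{\Delta}{h_n}\sum_{i=0}^{n-1}K\Big(\frac{X_{i\Delta}-x}{h_n}\Big).$$

**Assumption 2.** *$K$ is three times continuously differentiable, has compact support and integrates to one.*

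**Theorem 3.** *Let Assumptions 1-2 hold.*

i. *If $h_n\asymp n^{-1/2}(\log n/\log\log n)^{1/4}$ and $h_n$ is constant on each range $2^j\le n<2^{j+1}$, then $L_n^K-\overline L=O(r_n)$ almost surely.*

ii. *If $h_n\to0$ and $(\Delta\log(1/\Delta))^{1/2}/h_n\to0$, then $\limsup|L_n^K-\overline L|/r_n=\infty$ almost surely on $\{\overline L>0\}$.*

Thus the kernel estimator can reach the optimal rate, but only after the bandwidth condition of [15] is dropped. The estimator that is best in mean square for every $n$ does not reach it.

**Theorem 4.** *If $X$ is a standard Brownian motion with an arbitrary starting point, then almost surely on $\{\overline L>0\}$,*

$$0<\limsup_{n\to\infty}\frac{\big|E[\overline L\mid X_0,X_\Delta,\dots,X_T]-\overline L\big|}{n^{-1/4}(\log n)^{1/2}}<\infty.$$

## 5 Proofs.

### 5.1 Reduction to Brownian motion and three lemmas.

Let $F$ be the inverse of $y\mapsto\int_x^ydz/\sigma(z)$, and let $W=F^{-1}(X)$. The local time of $W$ at zero is $L=\sigma(x)\overline L$. By Itô's formula, $W$ is a Brownian motion plus a drift that is bounded along each path. By Girsanov's theorem and localization, its law on $[0,T]$ is absolutely continuous with respect to that of Brownian motion with the same initial law.

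We may therefore take $W$ to be a Brownian motion started at a fixed point and, by scaling, $T=1$. In Theorems 2 and 3 we may also change $\sigma$ outside an arbitrarily large compact set. There we assume that $F'$ is Lipschitz, bounded and bounded away from zero on $\mathbb R$.

Let $\mathcal G_n$ be generated by $W_{i/n}$, $0\le i\le n$. For an integer $m$ put $Y_t=\sqrt m\,W_{t/m}$, with filtration $\mathcal F_t$. We call the path of $Y$ on $[i,i+1]$ the $i$-th *block*, and write $\ell_i$ for its local time at zero. Then

$$L=m^{-1/2}\sum_{i<m}\ell_i.$$

Let $\mathbb W$ denote integration over Brownian paths $Y$ whose starting point has Lebesgue measure as its distribution. It is invariant under time shifts, and $\mathbb W[\ell_i]=1$.

A family $(f_i)_{0\le i<m}$ may depend on $m$ and on further parameters. We call it *local* if $f_i$ is a function of $(Y_t)_{i\le t\le i+d}$, for a fixed integer $d$, and if for every $q\ge1$

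$$E\big[|f_i|^q\mid Y_i=y\big]\le C_q(\log m)^{C_q}(1+|y|)^{-4}.$$

The family $(\ell_i)$ is local. Locality is preserved by sums, by products, and by replacing $f_i$ with $f_{i+1}$. It is also preserved by conditioning on any part of $(Y_t)_{i\le t\le i+d}$ that includes $Y_i$.

A random variable is *negligible* if, for some $c>0$, its $L^q$ norm is $O(m^{-c})$ for every $q$. All such bounds are uniform in the further parameters. By the Markov inequality and the Borel-Cantelli lemma, the maximum of polynomially many such variables is $O(m^{-c/2})$ almost surely. A bounded number of terms in $m^{-1/2}\sum f_i$ is always negligible, and we ignore such end terms.

**Lemma 1.** *Let $(f_i)$ be local. Suppose that for some $c\in(0,1)$ and all large $m$, $|\sum_{i\in J}\mathbb W[f_i]|\le m^{1-c}$ for every interval $J$ of indices. Then $m^{-1/2}\sum f_i$ is negligible. In particular, for every local family,*

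$$m^{-1/2}\sum\big(f_i-\mathbb W[f_i]\,\ell_i\big)\quad\text{is negligible.} \tag{2}$$

*Proof.* Let $\lesssim$ hide constants and powers of $\log m$. Put $g_i(y)=E[f_i\mid Y_i=y]$ and $c_i=\mathbb W[f_i]=\int g_i$. Since $p_j\le j^{-1/2}$, we have

$$E\Big[\sum_{i\le j<m}(1+|Y_j|)^{-4}\,\Big|\,\mathcal F_i\Big]\le C\sqrt m.$$

Expanding powers shows that the full sum is $O(\sqrt m)$ in every $L^q$.

Along each residue class modulo $d$, the variables $f_i-g_i(Y_i)$ are martingale differences. For such differences $M_i$ and $q\ge2$, the Burkholder-Rosenthal inequality [4] reads

$$E\Big|\sum M_i\Big|^q\le C_qE\Big(\sum E[M_i^2\mid\mathcal F_i]\Big)^{q/2}+C_q\sum E|M_i|^q.$$

Hence $\|\sum(f_i-g_i(Y_i))\|_q\lesssim m^{1/4}$.

Next let $\chi_i=E[\sum_{j\ge i}g_j(Y_j)\mid\mathcal F_i]$. For $j\ge1$ we have $|p_j*g_{i+j}-c_{i+j}p_j|\lesssim1/j$. Also,

$$\Big|\sum_{j\ge1}c_{i+j}\,p_j(y)\Big|\lesssim m^{(1-c)/2}.$$

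To see this, bound the terms with $j\le m^{1-c}$ one by one, and sum the others by parts, using that $j\mapsto p_j(y)$ is unimodal. Thus $|\chi_i|\lesssim m^{(1-c)/2}$, and

$$E\Big[\Big(\sum_{j\ge i}g_j(Y_j)\Big)^2\Big|\,\mathcal F_i\Big]=E\Big[\sum_{j\ge i}g_j(Y_j)\big(2\chi_j-g_j(Y_j)\big)\Big|\,\mathcal F_i\Big]\lesssim m^{1-c/2}.$$

The John-Nirenberg inequality [9] says that a martingale with $E[(N_m-N_{i-1})^2\mid\mathcal F_i]\le b^2$ for all $i$ has $\|N_m-N_0\|_q\le C_qb$. Applied to $N_i=E[\sum_jg_j(Y_j)\mid\mathcal F_i]$, it gives $\|\sum g_j(Y_j)\|_q\lesssim m^{1/2-c/4}$. ∎

**Lemma 2.** *Let $(f_i)$ be local, with $E[f_i\mid\mathcal F_i]=0$. Suppose that $V_i=\sum_j\mathbb W[f_if_j]\le V$ for all but a bounded number of $i$. Then there is a random variable $\Sigma$, at most $VL$ plus a negligible term, such that for all $z,v>0$*

$$P\Big(\Big|m^{-1/4}\sum f_i\Big|\ge z,\ \Sigma\le v\Big)\le2e^{-z^2/(2v)}.$$

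*Proof.* Put $M_i=\sum_j\big(E[f_j\mid\mathcal F_{i+1}]-E[f_j\mid\mathcal F_i]\big)$. Only $i-d<j\le i$ contribute, so this family is local after a shift of the index. Also $\sum M_i=\sum f_i$. Let

$$\Sigma=\tfrac13m^{-1/2}\sum\big(M_i^2+2E[M_i^2\mid\mathcal F_i]\big).$$

Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$, valid for all real $y$ [5], gives

$$E\exp\Big(\theta m^{-1/4}\sum M_i-\theta^2\Sigma/2\Big)\le1$$

for every real $\theta$. This proves the tail bound.

For an interval $J$, the martingale increments of $\sum_{i\in J}f_i$ equal $M_i1_{i\in J}$ except at $2d$ indices at most. Moreover $\mathbb W[f_if_j]=0$ for $|i-j|\ge d$. Hence both $\sum_J\mathbb W[M_i^2]$ and $\sum_JV_i$ differ from $\mathbb W[(\sum_Jf_i)^2]$ by at most a power of $\log m$. By Lemma 1, $\Sigma-m^{-1/2}\sum V_i\ell_i$ is negligible. ∎

**Lemma 3.** *Let $\Lambda_1,\dots,\Lambda_N\ge0$ have mean one. Suppose that $E\Lambda_i^{1+t}\le CN^{t(1-2c)}$ for fixed $t,c,C>0$, and that $E\Lambda_i\Lambda_j\le1+\epsilon_N$ for $i\ne j$, where $\epsilon_N\to0$. Then $E|N^{-1}\sum\Lambda_i-1|\to0$ as $N\to\infty$, uniformly over such families.*

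*Proof.* Truncating each variable at $N^{1-c}$ changes the average by at most $CN^{-tc}$ in $L^1$. The truncated average has mean $1-o(1)$ and second moment at most $N^{-c}+1+\epsilon_N$. ∎

### 5.2 Proof of Theorem 1.

We regard $\widehat L_n$ as a $\mathcal G_n$-measurable estimator of $L$, and prove the bound $C_*\sqrt L$.

**Step 1. A perturbation of one block.** Under $\mathbb W$, a block has the expansion

$$\omega(t)=\omega(0)+\xi_0t+\sum_{j\ge1}\xi_je_j(t),\qquad e_j(t)=\frac{\sqrt2\sin\pi jt}{\pi j},$$

with independent standard normal $\xi_j$. Write $\ell$ for its local time, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb W)$, and $\partial_j=\partial/\partial\xi_j$. Consider the nonnegative self-adjoint operator

$$\mathcal A=\sum_{j\ge1}\pi^2j^2(\xi_j-\partial_j)\partial_j.$$

The semigroup $e^{-s\mathcal A}$ is that of the stochastic heat equation with fixed endpoints, cf. Funaki [8]. By Mehler's formula it replaces each $\xi_j$, $j\ge1$, with a standard normal variable having correlation $e^{-\pi^2j^2s}$ with $\xi_j$. If $\omega'$ is the resulting path, then $\omega(t)-\omega'(t')$ has variance

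$$\gamma_s(t,t')=|t-t'|+2\sum_{j\ge1}(1-e^{-\pi^2j^2s})e_j(t)e_j(t')=|t-t'|+2\int_0^sp^0_{2r}(t,t')\,dr.$$

Here $p^0$ is the transition density of Brownian motion killed outside $(0,1)$.

Approximate $\ell$ in $L^2(\mathbb W)$ by $\int_0^1p_v(\omega(t))\,dt$, integrate over $\omega(0)$, and let $v\to0$. This gives

$$\psi(s):=\langle\ell,(1-e^{-s\mathcal A})\ell\rangle=\frac1{\sqrt{2\pi}}\int_0^1\!\!\int_0^1\big(|t-t'|^{-1/2}-\gamma_s(t,t')^{-1/2}\big)\,dt\,dt'.$$

Put $t'=t+\sqrt s\,y$. Since $0\le p^0_{2r}(t,t')\le p_{2r}(t-t')$,

$$|y|\le s^{-1/2}\gamma_s(t,t')\le|y|+2\int_0^1p_{2r}(y)\,dr=E|y+\sqrt2Z|.$$

For fixed $t\in(0,1)$ and $y$, the middle term tends to the right side as $s\to0$. Therefore $\psi(s)\le c_*s^{1/4}$ for all $s$, and by dominated convergence $\psi(s)\sim c_*s^{1/4}$ as $s\to0$.

Let $R=(1+s\mathcal A)^{-1}$. Dominated convergence now gives

$$\langle\ell,(1-R)\ell\rangle=\int_0^\infty e^{-r}\psi(sr)\,dr\sim As^{1/4},\qquad\langle\ell,(1-R^2)\ell\rangle=\int_0^\infty re^{-r}\psi(sr)\,dr\sim\tfrac54As^{1/4}.$$

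For $\phi=R\ell$ we have $s\mathcal A\phi=(1-R)\ell$, and hence

$$\langle\ell,s\mathcal A\phi\rangle\sim As^{1/4},\qquad\|s\mathcal A\phi\|^2\sim\tfrac34As^{1/4},\qquad s^2\langle\phi,\mathcal A\phi\rangle\sim\tfrac14As^{5/4}. \tag{3}$$

Let $\mathcal C$ be the union over $N$ of the smooth, compactly supported functions of $(\omega(0),\xi_0,\dots,\xi_N)$. Expanding in Hermite polynomials and cutting off shows that $\mathcal C$ is dense in the domain of $\mathcal A$ for the graph norm. So (3) also holds for suitable $\phi=\phi_s\in\mathcal C$.

For $f\in\mathcal C$ and a smooth function $g$ on $[0,1]$ vanishing at both ends, define the Gaussian divergence

$$\delta(fg)=f\int_0^1g'\,d\omega-\partial_gf,$$

where $\partial_g$ is the derivative in the direction $g$. Extend $\delta$ linearly, and put

$$\eta=s\sum_{j\ge1}\pi^2j^2(\partial_j\phi)\,e_j,\qquad u=\delta(\eta)=s\mathcal A\phi.$$

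Then $\mathbb W[\int_0^1\eta^2]=s^2\langle\phi,\mathcal A\phi\rangle$. Also let

$$\rho(t)=\sum_{l=1}^{l_0}l^{-2}\cos2\pi lt\Big/\sum_{l=1}^{l_0}l^{-2}.$$

This function has mean zero and equals one at the integers, and $\int_0^1\rho'^2\to12$ as $l_0\to\infty$. Define

$$a_1=\mathbb W[\ell u],\qquad a_2=\mathbb W[u^2],\qquad a_3=\int_0^1\rho'^2\cdot\mathbb W\Big[\int_0^1\eta^2\Big].$$

Fix $\varepsilon\in(0,1/2]$. By (3), we can choose $s$, $\phi$ and $l_0$ so that these numbers are positive and

$$\sqrt2\,a_1a_2^{-3/8}a_3^{-1/8}\ \ge\ (1-\varepsilon)\sqrt2\,A\,(3A/4)^{-3/8}(3A)^{-1/8}=(1-\varepsilon)C_*. \tag{4}$$

They stay fixed from now on.

**Step 2. Changes of measure that preserve the data.** Fix $\lambda>0$, and let $\Omega_0=\{(1-\varepsilon)\lambda<L<\lambda\}$. For large $m$ put

$$\kappa=\Big\lfloor\Big(\frac{a_2\log m}{a_3\log\log m}\Big)^{1/2}\Big\rfloor,\qquad\alpha^2=\frac{2(1-\varepsilon)\log\log m}{\lambda a_2\sqrt m},\qquad\beta=\frac\varepsilon6,$$

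$$\mathcal N_m=\big\{\kappa m+\lceil m^{1-\beta}\rceil+j\lceil m^\beta\rceil:\ 0\le j<m^{1-3\beta}\big\}.$$

Let $n\ne n'$ belong to $\mathcal N_m$, and let $l,l'$ be nonzero integers of modulus at most $l_0$. Treating $l+l'=0$ and $l+l'\ne0$ separately, we find that for large $m$

$$l n\ \text{ and }\ l n+l'n'\ \text{ are at distance at least } m^\beta\text{ from }m\mathbb Z. \tag{5}$$

Let $\rho_{n,i}(t)=\rho(n(i+t)/m)$. Write $u_i$ and $v_{n,i}$ for $u$ and $\delta(\rho_{n,i}\eta)$ evaluated on block $i$. Both families are local, and both vanish unless $|Y_i|\le C_0$, for a constant $C_0$.

The directions $(1-\rho_{n,i})e_j$ vanish at the ends of the block and at all points of the $n$-th grid inside it. Gaussian integration by parts therefore gives the key identity

$$E[u_i-v_{n,i}\mid\mathcal G_m\vee\mathcal G_n]=0. \tag{6}$$

Write $E_m=E[\,\cdot\mid\mathcal G_m]$. In the same way $E_mu_i=E_mv_{n,i}=0$.

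Truncate $\alpha(u_i-v_{n,i})$ to $[-1/4,1/4]$, subtract the conditional mean given $\mathcal G_m\vee\mathcal G_n$, and call the result $y_{n,i}$. It is a function of block $i$, and $|y_{n,i}|\le1/2$. Truncation moves a number $y$ by at most $4y^2$, so by (6)

$$y_{n,i}=\alpha(u_i-v_{n,i})+\alpha^2\cdot(\text{a local family}).$$

Define

$$\Lambda_m^\pm=\prod_{i<m}(1\pm\alpha u_i),\qquad\Lambda_{m,n}^\pm=\prod_{i<m}(1\pm y_{n,i}).$$

These are positive for large $m$, because $u$ is bounded. The blocks are independent given $\mathcal G_m$, and also given $\mathcal G_m\vee\mathcal G_n$. Hence

$$E_m\Lambda_m^\pm=1,\qquad E[\Lambda_{m,n}^\pm\mid\mathcal G_m\vee\mathcal G_n]=1. \tag{7}$$

**Step 3. Sums of moments.** Let $E_m^\pm f=E_m[\Lambda_m^\pm f]$ and

$$z_{n,i}=\frac{1\pm y_{n,i}}{1\pm\alpha u_i}-1=\mp\alpha v_{n,i}+\alpha^2\cdot(\text{a local family}).$$

Under $E_m^\pm$ the blocks are independent and $z_{n,i}$ has mean zero.

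The standard second moment formula for the divergence is

$$\mathbb W\Big[\delta\Big(\sum_jf_jg_j\Big)^2\Big]=\mathbb W\Big[\int_0^1\Big(\sum_jf_jg_j'\Big)^2\Big]+\sum_{j,l}\mathbb W[\partial_{g_l}f_j\,\partial_{g_j}f_l].$$

For $g_j=\rho_{n,i}e_j$ the last sum is bounded, because $\partial_{g_j}\xi_l=-\int g_je_l''$. Since $n/m\sim\kappa\to\infty$, the Riemann-Lebesgue lemma gives $\mathbb W[v_{n,i}^2]=\kappa^2(a_3+o(1))$, uniformly in $n$ and $i$.

As functions of $i$, both $\mathbb W[v_{n,i}v_{n',i}]$ and $\mathbb W[\ell_iv_{n,i}]$ are trigonometric polynomials with coefficients $O(\kappa^2)$. Their frequencies are $(ln+l'n')/m$ and $ln/m$. By (5), their sums over intervals are $O(\kappa^2m^{1-\beta})$. So Lemma 1 shows that

$$m^{-1/2}\sum_iE_m[v_{n,i}v_{n',i}]\quad\text{and}\quad m^{-1/2}\sum_iE_m[\ell_iv_{n,i}]$$

are negligible. By (2), so is $\alpha m^{-1/2}\sum f_i$ for every local family.

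Combining these facts with (2) gives the following bounds. Almost surely on $\Omega_0$ they hold for all large $m$, both signs, and all $n\ne n'$ in $\mathcal N_m$, with a nonrandom $C$:

$$\sum_i\alpha^2E_mu_i^2\le2(1-\varepsilon)\log\log m,\qquad\sum_i\big(E_m\ell_i^2+1_{|Y_i|\le C_0}\big)\le C\sqrt m, \tag{8}$$

$$\sum_iE_m^\pm z_{n,i}^2\le2(1-\varepsilon)\log m,\qquad\sum_iE_m^\pm|z_{n,i}|^3\le1,\qquad\sum_iE_m^\pm[z_{n,i}z_{n',i}]\le\frac1{\log m}, \tag{9}$$

$$m^{-1/2}\sum_iE_m[\ell_iy_{n,i}]\ \ge\ \theta_m:=(1-\varepsilon)\lambda a_1\alpha. \tag{10}$$

Let $\Omega_m\in\mathcal G_m$ be the event that (8)-(10) hold. Outside $\Omega_m$, redefine $\Lambda_m^\pm$ and $\Lambda_{m,n}^\pm$ to be one. This preserves (7).

**Step 4. Averaging over the grid and the scale.** Put $t=\varepsilon/2$. For $z\ge-1$,

$$(1+z)^{1+t}\le1+(1+t)z+\tfrac12t(1+t)z^2+C|z|^3.$$

On $\Omega_m$, consider the ratios $\Lambda_{m,n}^\pm/\Lambda_m^\pm=\prod_i(1+z_{n,i})$ under $E_m^\pm$. They have mean one. By (9), their moments of order $1+t$ are at most $Cm^{t(1+t)(1-\varepsilon)}$, and the product of two distinct ratios has mean at most $e^{1/\log m}$. There are at least $m^{1-\varepsilon/2}$ ratios, and $(1+t)(1-\varepsilon)<1-\varepsilon/2$. Lemma 3, applied conditionally on $\mathcal G_m$, yields

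$$E\Big|\frac1{|\mathcal N_m|}\sum_{n\in\mathcal N_m}\Lambda_{m,n}^\pm-\Lambda_m^\pm\Big|\to0. \tag{11}$$

Now let $m_j=(j!)^3$ and $J\le j<2J$, so that $\log\log m_j\sim\log J$. By (8), for large $J$,

$$E(\Lambda_{m_j}^\pm)^{1+t}\le CJ^{t(1-\varepsilon/2)},\qquad E(\Lambda_{m_j}^\pm)^2\le J^2.$$

Take two of these scales, $m<m'$. Then $m$ divides $m'$ and $m/m'\le J^{-3}$. Given $\mathcal G_{m'}$, the blocks of scale $m$ are independent, and each coordinate on which $u$ depends has variance $O(J^{-6})$. As $u$ is Lipschitz,

$$\operatorname{Var}(u_i\mid\mathcal G_{m'})\le CJ^{-6}1_{|Y_i|\le C_0}.$$

Multiplying over the blocks and using (8), we get

$$\operatorname{Var}(\Lambda_m^\pm\mid\mathcal G_{m'})\le E[\Lambda_m^\pm\mid\mathcal G_{m'}]^2\big(e^{CJ^{-6}\log J}-1\big).$$

The right side has mean $O(J^{-4}\log J)$. Since $E_{m'}\Lambda_{m'}^\pm=1$, the Cauchy-Schwarz inequality gives $E[\Lambda_m^\pm\Lambda_{m'}^\pm]\le1+O(J^{-1}\sqrt{\log J})$. By Lemma 3 and (11),

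$$\frac1J\sum_{j=J}^{2J-1}\frac1{|\mathcal N_{m_j}|}\sum_{n\in\mathcal N_{m_j}}\Lambda_{m_j,n}^\pm\to1\quad\text{in }L^1. \tag{12}$$

**Step 5. Conclusion.** Fix $m_*$. Let $G$ be the part of $\Omega_0$ on which $|\widehat L_n-L|\le(1-\varepsilon)\theta_m$ for all $m\ge m_*$ and all $n\in\mathcal N_m$. We show that $P(G)=0$.

On $\Omega_m$, condition on $\mathcal G_m$ and change measure by $\Lambda_{m,n}^\pm$. By (8) and (10), $\pm(L-E_mL)$ then has mean at least $\theta_m$ and variance $O(m^{-1/2})=o(\theta_m^2)$. So, outside an event of uniformly small probability, $G$ implies

$$\pm(\widehat L_n-E_mL)>0.$$

These two events are disjoint and belong to $\mathcal G_m\vee\mathcal G_n$. By (7), the changes of measure do not affect their probabilities. Hence, uniformly on $\Omega_m$ and in $n\in\mathcal N_m$,

$$E_m\big[(\Lambda_{m,n}^++\Lambda_{m,n}^-)1_G\big]\le1+o(1).$$

The complement of $\Omega_m$ contributes $2P(G\setminus\Omega_m)\to0$ to the expectation of the left side.

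Multiply by $g_J=P(G\mid\mathcal G_{m_J})$, take expectations, and average as in (12). This gives $2E[g_J1_G]\le P(G)+o(1)$. The fields $\mathcal G_{m_J}$ increase and generate the path on $[0,1]$, so $g_J\to1_G$ in $L^1$. Thus $2P(G)\le P(G)$, and $P(G)=0$.

Finally, uniformly in $n\in\mathcal N_m$,

$$\theta_m/r_n\to(1-\varepsilon)^{3/2}\sqrt{2\lambda}\,a_1a_2^{-3/8}a_3^{-1/8}.$$

By (4), $\limsup|\widehat L_n-L|/r_n\ge(1-\varepsilon)^{7/2}C_*\sqrt L$ almost surely on $\Omega_0$. As $\lambda$ ranges over the positive rationals, the events $\Omega_0$ cover $\{L>0\}$. Letting $\varepsilon\to0$ along a sequence finishes the proof. ∎

### 5.3 Proof of Theorem 2.

**Step 1. The two errors.** Fix a smoothing scheme. Let $m=m(n)$ and $\kappa=n/m$, so that $\kappa^2\sim\log n/(4\log\log n)$. Put

$$\phi_t^k=p_{\nu(k)}\big((k*Y)(t)\big),\qquad\phi_t=\sum_lw_l\phi_t^{k_l},\qquad L_n^\circ=m^{-1/2}\int_D^{m-D}E[\phi_t\mid\mathcal G_n]\,dt.$$

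Let $Y^n$ interpolate $Y$ linearly on the $n$-th grid. Then $L_n^\circ$ is given by (1), with $Y^n$ in place of $\widehat Y^n$ and without the factor $1/\widehat\sigma_n$.

For $0\le i<m-2D$ define the local families

$$f_i=\ell_{i+D}-\int_{i+D}^{i+D+1}\phi_t\,dt,\qquad f_{n,i}=\kappa\int_{i+D}^{i+D+1}\big(\phi_t-E[\phi_t\mid\mathcal G_n]\big)\,dt,$$

and set the remaining terms to zero. The $2D$ end blocks contribute $o(m^{-1/3})$ almost surely, so

$$L-L_n^\circ=m^{-1/2}\sum f_i+\kappa^{-1}m^{-1/2}\sum f_{n,i}+o(r_n). \tag{13}$$

For $t\ge i+D$, the variable $(k*Y)(t)-Y_i$ is independent of $\mathcal F_i$ and has variance $t-i-\nu(k)$. Hence $E[\phi_t^k\mid\mathcal F_i]=p_{t-i}(Y_i)$, and so $E[f_i\mid\mathcal F_i]=0$. By the Markov property, $E[\phi_t\mid\mathcal G_n]=E[\phi_t\mid\mathcal G_n\vee\mathcal F_i]$ for these $t$. Thus $E[f_{n,i}\mid\mathcal F_i]=0$ as well.

**Step 2. Their variances.** Let $\gamma_k(t)=\int|t-y|k(y)\,dy$, and put

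$$\Psi(k)=\frac1{\sqrt{2\pi}}\int\big(|t|^{-1/2}-\gamma_k(t)^{-1/2}\big)dt,\qquad H(k)=\frac1{\sqrt{2\pi}}\int k(t)\gamma_k(t)^{-3/2}dt.$$

The variance of $(k*Y)(t)-(\tilde k*Y)(t')$ is $\gamma_{k*\tilde k}(t-t')-\nu(k)-\nu(\tilde k)$. Integrating over the starting point gives

$$\mathbb W[\phi_t^k\phi_{t'}^{\tilde k}]=(2\pi)^{-1/2}\gamma_{k*\tilde k}(t-t')^{-1/2}, \tag{14}$$

$$\mathbb W\big[p'_{\nu(k)}((k*Y)(t))\,p'_{\nu(\tilde k)}((\tilde k*Y)(t'))\big]=(2\pi)^{-1/2}\gamma_{k*\tilde k}(t-t')^{-3/2}. \tag{15}$$

After integration in time, (14) also covers local time, which corresponds to a point mass in place of $k$. This follows from the approximation used in Step 1 of section 5.2. For $i$ away from the ends we obtain

$$\sum_j\mathbb W[f_if_j]=V:=\sum_{l,l'}w_lw_{l'}\big(\Psi(k_l)+\Psi(k_{l'})-\Psi(k_l*k_{l'})\big).$$

The centered Gaussian variables $\zeta_t^k=(k*(Y-Y^n))(t)$ are independent of $\mathcal G_n$. The area under a Brownian bridge of length $1/\kappa$ has variance $1/(12\kappa^3)$. Therefore, uniformly,

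$$12\kappa^2E[\zeta_t^k\zeta_{t'}^{\tilde k}]\to(k*\tilde k)(t-t').$$

Taylor's formula gives, in $L^2(\mathbb W)$,

$$\phi_t^k-E[\phi_t^k\mid\mathcal G_n]=p'_{\nu(k)}\big((k*Y^n)(t)\big)\,\zeta_t^k+O(\kappa^{-2}).$$

Replacing $Y$ with $Y^n$ changes the left side of (15) by $O(1/\kappa)$. Thus, uniformly for $i$ away from the ends,

$$\sum_j\mathbb W[f_{n,i}f_{n,j}]\to\frac{V'}{12},\qquad V':=\sum_{l,l'}w_lw_{l'}H(k_l*k_{l'}).$$

Now apply Lemma 2 and the Borel-Cantelli lemma on $\{L<\lambda\}$, for each rational $\lambda$. The first sum in (13) depends on $n$ only through $m=\lceil e^{j/\log j}\rceil$. Its exceptional probabilities need only be summed over $j$, and $\log j\sim\log\log n$. Those of the second sum are summed over $n$. Almost surely,

$$|L-L_n^\circ|\le m^{-1/4}\Big(\sqrt{2VL\log\log n}+\kappa^{-1}\sqrt{V'L\log n/6}\Big)+o(r_n).$$

Substituting the values of $m$ and $\kappa$,

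$$\limsup|L-L_n^\circ|/r_n\le2^{-1/4}\big(\sqrt{2V}+\sqrt{2V'/3}\big)\sqrt L. \tag{16}$$

**Step 3. Choice of the scheme.** For $k=p_{2s}$, scaling gives $\Psi(k)=c_*s^{1/4}$. Since $\partial_s\gamma_k=2k$, differentiation gives $H(k)=\frac14c_*s^{-3/4}$.

Mix these densities over a standard exponential $s$. If $S,S'$ are independent standard exponentials, the expressions for $V$ and $V'$ become

$$c_*E\big[S^{1/4}+S'^{1/4}-(S+S')^{1/4}\big]=\tfrac34A,\qquad\tfrac14c_*E(S+S')^{-3/4}=\tfrac14A.$$

For these values the constant in (16) is $2^{-1/4}\sqrt{8A/3}=C_*$.

To get a smoothing scheme, first replace $S$ with $\min(\lceil NS\rceil/N,N)$ for a large $N$. Then multiply each of the finitely many normal densities by a wide, smooth, even cutoff and renormalize. Under both approximations $V$ and $V'$ converge, by dominated convergence. For the second one, note that the integrand of $\Psi$ is at most $C\min(|t|^{-1/2},|t|^{-3/2})$, and that $\gamma_k\ge\gamma_k(0)$ stays bounded away from zero. So some scheme has constant at most $C_*+\varepsilon$ in (16).

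**Step 4. Unknown coefficients.** On $\{L=0\}$ the path almost surely avoids a neighborhood of $x$, and $\widetilde L_n=0$ for large $n$.

On $\{L>0\}$, the number of indices used in $\widehat\sigma_n^2$ is almost surely of exact order $n^{2/3}$. This follows from Lévy's modulus of continuity and the continuity of local time in space. For these indices,

$$n(X_{(i+1)/n}-X_{i/n})^2=\big(\sigma^2(x)+O(n^{-1/3})\big)\,n(W_{(i+1)/n}-W_{i/n})^2.$$

The sum of $n(W_{(i+1)/n}-W_{i/n})^2-1$ over them is a martingale. Stopped after $\lceil n^{0.7}\rceil$ indices have been used, it is $O(n^{0.35})$ in every $L^q$. So it is $O(n^{0.36})$ almost surely, and $\widehat\sigma_n=\sigma(x)+O(n^{-0.3})$.

The times $t\le m$ with $|Y_t|\le\log^2m$ have measure $O(\sqrt m\log^2m)$. Since $F(w)=x+\sigma(x)w+O(w^2)$, at these times

$$\big(k_l*(\widehat Y^n-Y^n)\big)(t)=O(n^{-0.3}\log^2n).$$

At all other times, the modulus of continuity shows that both $|k_l*\widehat Y^n|$ and $|k_l*Y^n|$ exceed $c\log^2m$. Both integrands are then smaller than every power of $1/n$. The normal densities in (1) are uniformly Lipschitz, so

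$$\widetilde L_n-L_n^\circ/\sigma(x)=O(n^{-0.3}\log^4n)=o(r_n).$$

With (16) and $L=\sigma(x)\overline L$, this proves the theorem. ∎

### 5.4 Proof of Corollary 1.

Let $\widetilde L_n^{(j)}$ be the estimator of Theorem 2 for $\varepsilon=1/j$. Choose increasing integers $n_j$ such that, with probability at least $1-2^{-j}$,

$$|\widetilde L_n^{(j)}-\overline L|/r_n\le(C_*+1/j)\sqrt{\overline L/\sigma(x)}+1/j\quad\text{for all }n\ge n_j.$$

Use $\widetilde L_n^{(j)}$ for $n_j\le n<n_{j+1}$. The Borel-Cantelli lemma and Theorem 1 give equality. ∎

### 5.5 Proof of Theorem 3.

In both parts $h=h_n\to0$ and $h\ge n^{-1/2}$ for large $n$. Replacing $F(w)-x$ with $\sigma(x)w$ changes each kernel value by $O(h)1_{|w|\le Ch}$. By the modulus of continuity, it changes $L_n^K$ by $O(h+\sqrt{\log n/n})=o(\sqrt h)$ almost surely. After rescaling $K$, we may therefore take $X=W$ and $x=0$.

Let $g=K(\cdot/h)/h$ and $\tau_t=\lceil nt\rceil/n-t$. Integration by parts on each sampling interval gives

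$$\int_0^1g(W_t)\,dt-L_n^K=\int_0^1\tau_tg'(W_t)\,dW_t+\frac12\int_0^1\tau_tg''(W_t)\,dt.$$

In the last integral substitute

$$g''(W_t)=(p_t*g'')(W_0)+\int_0^t(p_{t-s}*g''')(W_s)\,dW_s.$$

Placing the derivatives on either factor shows that

$$|(p_v*g^{(j)})(y)|\le C(h+\sqrt v+|y|)^{-j-1},\qquad j\le3.$$

So the discretization error is a constant of order $1/(nh)$ plus a stochastic integral with integrand $O(n^{-1}(h+|W_s|)^{-2})$. Its quadratic variation is at most $Cn^{-2}h^{-3}$ times the maximal local time of $W$. The exponential martingale inequality and the Borel-Cantelli lemma give

$$\int_0^1g(W_t)\,dt-L_n^K=O\big(n^{-1}h^{-3/2}\sqrt{\log n}\big)\quad a.s. \tag{17}$$

Let $U(y)=\int_{-\infty}^yK-1_{y>0}$. This function is bounded, has compact support, and satisfies $\int U^2>0$. By the Itô-Tanaka formula,

$$\int_0^1g(W_t)\,dt-L=O(h)-2\sqrt h\,M_1^h,\qquad M_t^h=h^{-1/2}\int_0^tU(W_s/h)\,dW_s. \tag{18}$$

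By the occupation formula, $\langle M^h\rangle_t$ converges to $\int U^2$ times the local time at time $t$, and $\langle M^h,W\rangle_t\to0$.

In part i there is one bandwidth for each dyadic range. The exponential inequality then shows that (18) is $O(\sqrt{h\log\log n})$ almost surely. This bound and (17) are both $O(r_n)$.

In part ii, (17) is $o(\sqrt h)$. By the asymptotic Knight theorem [16, Chapter XIII], the convergence of the two brackets implies that $(M_1^h,L)$ converges in law to $(Z(L\int U^2)^{1/2},L)$, with $Z$ independent of $L$. Since $\sqrt h/r_n\to\infty$, the ratio $|L_n^K-L|/r_n$ tends to infinity in probability on $\{L>0\}$. It does so almost surely along a subsequence. ∎

### 5.6 Proof of Theorem 4.

Put $S_n=E[L\mid\mathcal G_n]-L$ and $f_i=E[\ell_i\mid\mathcal G_n]-\ell_i$, so that $S_n=m^{-1/2}\sum f_i$. Lemma 2 with $m=n$ and the Borel-Cantelli lemma give the upper bound.

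For the lower bound, take $u$, $v_{n,i}$, $\mathcal N_m$ and $\Omega_0$ from section 5.2, with $\varepsilon=1/2$. This time let $\kappa$ be a large fixed integer and $\alpha^2=c_0m^{-1/2}\log m$, with $c_0>0$ small. The variable $f_i$ depends only on blocks $i-1$, $i$ and $i+1$. Errors from different sampling intervals are orthogonal, so

$$\mathbb W[f_i^2]=O(\kappa^{-1/2}),\qquad ES_n^2=O(n^{-1/2}).$$

Let $\overline f_i=f_{i-1}+f_i+f_{i+1}$. Both $u_i$ and $v_{n,i}$ are orthogonal to $\ell_{i-1}$ and $\ell_{i+1}$. Hence (6) gives

$$\mathbb W[\overline f_iv_{n,i}]=a_1+\mathbb W[\overline f_iu_i]-\mathbb W[\ell_iv_{n,i}].$$

Fix $\kappa$ so large that the first two terms add up to at least $a_1/2$. The last term oscillates as in Step 3 of section 5.2.

Now define $y_{n,i}$ by truncating $\alpha v_{n,i}$ to $[-1/4,1/4]$ and centering given $\mathcal G_m$. Let $\Lambda_n=\prod_i(1+y_{n,i})$. By Lemma 1, almost surely on $\Omega_0$, the following statements hold for all large $m$, uniformly over $\mathcal N_m$.

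First, if $c_0$ is small enough, (9) holds with $y_{n,i}$ and $E_m$ in place of $z_{n,i}$ and $E_m^\pm$. Second, given $\mathcal G_m$ and after the change of measure by $\Lambda_n$, the variable $S_n$ has variance at most $Cm^{-1/2}$ and mean

$$E_mS_n+\alpha m^{-1/2}\sum_iE_m[\overline f_iv_{n,i}]+o(\alpha)\ \ge\ E_mS_n+\alpha a_1\lambda/4.$$

Let $\Omega_m\in\mathcal G_m$ be the event that these bounds hold, and set $\Lambda_n=1$ outside it. Since $E(E_mS_n)^2=o(\alpha^2)$, Chebyshev's inequality gives

$$\max_{n\in\mathcal N_m}E\big[\Lambda_n1_{\Omega_m}1\{S_n\le\alpha a_1\lambda/8\}\big]\to0.$$

As in (11), the average of the $\Lambda_n$ tends to one in $L^1$. Consequently

$$P\Big(\Omega_0,\ \max_{n\in\mathcal N_m}S_n\le\alpha a_1\lambda/8\Big)\to0.$$

So, almost surely on $\Omega_0$, the maximum exceeds this level for infinitely many $m$. Here $\alpha\asymp n^{-1/4}(\log n)^{1/2}$, and the events $\Omega_0$ with $\lambda$ rational cover $\{L>0\}$. ∎
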